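# Functional Gradient Boosting by Composition Is Exponentially Faster than by Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinary gradient boosting adds smoothed functional gradients, whereas ResFGB (Nitanda and Suzuki, 2018) composes them into a residual network. We ask whether this difference alone can change the order of the number of iterations. Let $\Delta$ be the smallest distance between two training points with different labels. With the Laplace kernel and a constant learning rate, additive boosting needs $\Omega(1/\Delta)$ iterations to fit the sample. We prove that ResFGB, with the same kernel and learning rate and a fixed linear head on extra coordinates, fits any $n$ points within $\mathrm{poly}(n)\log(e/\Delta)$ iterations. The logarithm is optimal on every sample, and no weak learning condition is assumed. The result holds for any number of classes, and also for ReLU blocks of width $3n$. A weighted inequality for the Laplace kernel gives a polylogarithmic bound for all smooth scalar losses. We also show that the speed-up can be lost if the embeddings are uniformly Lipschitz or the head is refitted at every step.

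## 1. Introduction

Gradient boosting (Mason et al., 1999; Friedman, 2001) evaluates each new weak learner on the original input. ResFGB (Nitanda and Suzuki, 2018) evaluates it on the current features, so that each iteration becomes a residual layer. Its authors expected the resulting depth to make optimization more efficient. Their convergence theorems, however, rest on a weak learning condition that gives additive boosting the same kind of rate. This leaves a basic question:

> If the kernel and the learning rate are the same, is it faster to compose functional gradients than to add them?

We show that it is exponentially faster in the separation $\Delta$ between classes, on every sample.

The reason is visible for two points. Suppose they are at distance $\Delta$ and their predictions differ by a small amount $s$. With the Laplace kernel, an additive step increases $s$ by order $\Delta$. A residual step increases it by order $\sqrt{\Delta^2+s^2}$, because the kernel sees the separation created by earlier layers.

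For $n$ points the difficulty is that the layers also squeeze points together, clusters can be nested at many scales, and there are exponentially many clusterings near which the method might stall. We give two ways of handling this. The first rounds the predictions on a plateau to label frequencies, which exposes a linear statistic that grows geometrically. The second uses an inequality for the Laplace kernel that is uniform over all scales.

**Related work.** The guarantees for layerwise boosting in Huang et al. (2018), Nitanda and Suzuki (2018), Suggala et al. (2020) and Zozoulenko et al. (2025) assume a weak learning condition at every layer. Haimovich et al. (2026) study boosting in which weak learners see the current prediction, and bound its multicalibration error. Our task begins at such nearly calibrated predictors: we bound the time needed to leave them.

For end-to-end training, the bounds of Allen-Zhu et al. (2019) are polynomial in the inverse separation, as are those of Barboni et al. (2022) for kernel residual blocks. The closest result is due to Agarwal et al. (2021). They show that logarithmically many random layers make the kernel matrix well conditioned, and they train the top layer at a width polynomial in the inverse separation. Here the separating layers are produced by the gradient steps themselves, and their width does not depend on $\Delta$.

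Logarithmic dependence is also known for explicit memorizing networks (Vardi et al., 2022) and for the perceptron with added rescaling steps (Dunagan and Vempala, 2008). Our result says that ResFGB performs a nonlinear rescaling without any added step.

## 2. Preliminary

This section fixes the notation and records a descent inequality.

**Problem setting.** Let $(x_i,y_i)_{i=1}^n$ be a sample in $\mathbb R^d\times\{1,\dots,c\}$ in which at least two labels occur. Norms are Euclidean for vectors and spectral for matrices. The predictor at time $t$ is $f_t=w^\top\phi_t$, where $\phi_0=\mathrm{id}$. The head $w\in\mathbb R^{d\times c}$ satisfies $\|w\|\le1$. We also assume, for some $\sigma>0$, that $\|wq\|\ge\sigma\|q\|$ whenever the coordinates of $q$ sum to zero. We write

$$z_i^t=\phi_t(x_i),\qquad p(z)=\mathrm{softmax}(w^\top z),\qquad p_i^t=p(z_i^t),\qquad r_i^t=e_{y_i}-p_i^t .$$

The empirical logistic risk is $\mathcal L_t=-\frac1n\sum_i\log p_i^t(y_i)$. The Jacobian of the softmax has norm at most $1/2$, so

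$$\|p(z)-p(z')\|\le\tfrac12\|w^\top(z-z')\|\le\tfrac12\|z-z'\|.\tag{1}$$

We say that $f_t$ *fits* the sample if $p_i^t(y_i)\ge3/4$ for all $i$. By (1), this forces

$$\|z_i^t-z_j^t\|\ge\|f_t(x_i)-f_t(x_j)\|\ge\sqrt2\qquad\text{whenever }y_i\ne y_j.\tag{2}$$

Let $P$ be the orthogonal projection onto $\ker w^\top$, and set

$$\Delta=\min_{y_i\ne y_j}\|x_i-x_j\|,\qquad \Delta_w=\min_{y_i\ne y_j}\|P(x_i-x_j)\|.$$

Our main example is the *padded head*: we append $c$ zero coordinates to the inputs and let $w^\top$ read them. In this case $\sigma=1$, $f_0=0$ and $\Delta_w=\Delta$.

**Functional gradient.** Let $k_t$ be a positive semidefinite kernel with $k_t(z,z)\le1$. The smoothed negative gradient and its squared kernel norm are

$$v_t(z)=\frac1n\sum_jk_t(z,z_j^t)\,wr_j^t,\qquad a_t^2=\frac1{n^2}\sum_{i,j}k_t(z_i^t,z_j^t)\,(wr_i^t)^\top wr_j^t .$$

ResFGB sets $\phi_{t+1}=(\mathrm{id}+\eta v_t)\circ\phi_t$, and we always take $0<\eta\le1$. The reproducing property and a second-order expansion of the loss give

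$$\sup_z\|v_t(z)\|\le a_t,\qquad \mathcal L_{t+1}\le\mathcal L_t-\tfrac\eta2a_t^2 .\tag{3}$$

Since $Pw=0$, the vectors $Pz_i^t$ do not depend on $t$.

## 3. Basic Property of Kernel Smoothing

We use two properties of kernels that have a kink on the diagonal. Neither requires a lower bound on the distances between points.

**Resolution at every scale.** A *$\theta$-partition* for points $z_1,\dots,z_n$ is a partition of the indices whose cells have diameter at most $\theta$. For vectors $q_i$ and a cell $C$, write $q(C)=\sum_{i\in C}q_i$.

**Definition 1.** A kernel $k$ is *$\kappa$-resolving* on $z_1,\dots,z_n$ if, for all $q_1,\dots,q_n\in\mathbb R^d$ and $\theta\in(0,1]$, some $\theta$-partition satisfies

$$\kappa\theta\sum_C\|q(C)\|^2\le\sum_{i,j}k(z_i,z_j)\,q_i^\top q_j .$$

**Proposition 1.**

(i) *The Laplace kernel $e^{-\|z-z'\|}$ is $1/(4\log n)$-resolving on any $n\ge2$ points.*

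(ii) *Let $\omega$ be a unit vector and let $\beta\in(0,1]$ satisfy $|\omega^\top(z_i-z_j)|\ge\beta\|z_i-z_j\|$ for all $i,j$. Then the hat kernel $(1-|\omega^\top(z-z')|)_+$ is $\beta/(4n^2)$-resolving on these points.*

The proof views these kernels as random partitions, as in Rahimi and Recht (2007) and O'Reilly and Tran (2022).

**Coefficients are controlled by slopes.** A Laplace kernel expansion can have large coefficients and tiny values. The next proposition shows that its slopes between the centers cannot be tiny as well.

**Proposition 2.** *Let $z_1,\dots,z_n$ be distinct and let $u(z)=\sum_j\alpha_je^{-\|z-z_j\|}$ with $\alpha\in\mathbb R^n$. Then, for every $i$,*

$$\frac{\alpha_i^2}{2}\le\sum_{j\ne i}\alpha_j\,\frac{u(z_j)-u(z_i)}{\|z_j-z_i\|}+\|\alpha\|_1\,|u(z_i)| .$$

The idea of seeking positivity with an inverse-distance weight comes from the work of Mayboroda and Maz'ya (2009) on the biharmonic equation in three dimensions.

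## 4. Algorithm Description

We analyze Algorithm 1 of Nitanda and Suzuki (2018) with the head held fixed, which is the case $T_0=0$ in their notation.

> **Algorithm 1: ResFGB with a fixed head**
>
> **Input:** sample, head $w$, learning rate $\eta$, number of layers $T$.
>
> **For** $t=0,\dots,T-1$: choose $k_t$, compute $v_t$, and set $\phi_{t+1}\leftarrow(\mathrm{id}+\eta v_t)\circ\phi_t$.
>
> **Return** $w^\top\phi_T$.

Its *additive counterpart* evaluates the kernel on the inputs:

$$\phi_{t+1}(x)=\phi_t(x)+\frac\eta n\sum_jk_t(x,x_j)\,wr_j^t .$$

With the padded head, this is standard kernel boosting.

**Choice of embedding.** Nitanda and Suzuki write a residual branch as $A\iota(z)$. Up to sign, $A=\frac1n\sum_iwr_i^t\,\iota(z_i^t)^\top$, and the embedding $\iota$ maximizes $\|A\|_F$ over a class $\mathcal F$.

To obtain $v_t$ from this rule, let $\mathcal F$ consist of the maps whose $c$ coordinates are orthonormal in the Hilbert space of $k_t$. Bessel's inequality gives $\|\iota(z)\|\le1$. The entries of $A$ are the inner products between the coordinates of $v_t$ and those of $\iota$. The former span at most $c$ dimensions, so the span of a maximizer contains them, and $A\iota=v_t$.

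**Assumption 1.** For some $\kappa\in(0,1]$ and every $t$, the functions $k_t(\cdot,z)$ are 1-Lipschitz and $k_t$ is $\kappa$-resolving on $z_1^t,\dots,z_n^t$.

By Proposition 1, this assumption can be met on every sample. The Laplace kernel always satisfies it. For the hat kernel, take $\beta=1/(n^2\sqrt d)$. A uniformly random $\omega$ violates the condition for a given pair with probability at most $\beta\sqrt d$, so a suitable $\omega_t$ is found in at most two trials on average. Since

$$(1-|s|)_+=(s+1)_+-2s_++(s-1)_+,$$

each residual branch is then a ReLU network with $3n$ hidden units.

## 5. Convergence Analysis

We state the upper bound, then the lower bounds, and then two results for scalar outputs. The proofs are in the Appendix.

**Empirical risk minimization.** Our main result is the following.

**Theorem 1.** *Let Assumption 1 hold and let $0<\delta\le\min(1,\Delta_w)$. Set $\mu=\kappa\sigma^2$ and*

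$$T_1=\frac{3200\,(1+\mathcal L_0)\,n^{15}}{\eta\mu^4}\,\log\frac e\delta .$$

*For every $T>T_1$, the output of Algorithm 1 fits the sample and satisfies*

$$\mathcal L_T\le\frac{8n}{\eta\mu\,(T-T_1)} .$$

**Comparison with additive boosting.** The lower bounds are elementary, and they hold on every sample.

**Theorem 2.** *Suppose that $\Delta>0$ and that all functions $k_t(\cdot,z)$ are 1-Lipschitz. To fit the sample, Algorithm 1 needs at least $\log(1/\Delta)/(2\eta)$ iterations. Its additive counterpart needs at least $(1/\Delta-1)/\eta$ iterations.*

Combining these theorems with Proposition 1 answers the question of the introduction.

**Corollary 1.** *Use the padded head, the Laplace kernel and $\eta=1$. Let $T_{\rm res}$ and $T_{\rm add}$ be the first times at which the two methods fit the sample. On every sample with $0<\Delta\le1/2$,*

$$\tfrac12\log\frac1\Delta\le T_{\rm res}\le O\big(n^{15}\log^4n\,\log c\big)\log\frac1\Delta,\qquad T_{\rm add}\ge\frac1{2\Delta}.$$

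*The same holds for the ReLU blocks of Section 4, with the factor $O(n^{31}d^2\log c)$ in the upper bound.*

**Remark.** (i) The corollary cannot be obtained by verifying a uniform weak learning condition. For two points with different labels, the initial gradient has constant norm while $a_0^2=O(\Delta)$. The weak learning constant of Nitanda and Suzuki is then $O(\Delta)$, and their bounds need order $1/\Delta$ iterations or more.

(ii) The comparison is made at a common kernel and a bounded learning rate. It does not cover additive methods that use steps of size $1/\Delta$ or a bandwidth of size $\Delta$.

**When the speed-up is lost.** Two natural variants of ResFGB are slow even on two points.

**Proposition 3.** *Let $n=c=2$, $y_1\ne y_2$, $x_2=-x_1$ and $0<\Delta\le1/2$.*

(i) *Use the padded head and kernels $k_t(z,z')=\iota_t(z)^\top\iota_t(z')$, where $\|\iota_t\|\le1$ and $\iota_t$ is $M$-Lipschitz with $M\ge1$. However the embeddings are chosen, fitting takes at least $1/(11\eta M^3\Delta)$ iterations.*

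(ii) *Use the Laplace kernel, and refit $w$ before each step by minimizing the risk plus $\frac\lambda2\|w\|_F^2$, where $\lambda\ge4\Delta^2$. Then fitting takes more than $\lambda/(4\eta\Delta)$ iterations.*

Theorem 1 avoids (i) because the embeddings of Section 4 are not uniformly Lipschitz, although the layers built from them are.

**General losses.** We now take a scalar output $f_t=w^\top\phi_t$ with a unit vector $w$, distinct inputs and the Laplace kernel. Let $l(\cdot,y)$ be any nonnegative loss with a 1-Lipschitz derivative, such as the squared loss $\frac12(\zeta-y)^2$ or a smooth hinge loss. The residuals are $r_i^t=-\partial_\zeta l(f_t(x_i),y_i)$, the empirical risk is again denoted by $\mathcal L_t$, and (3) remains valid. We set

$$g_t^2=\frac1n\sum_i(r_i^t)^2,\qquad G=\max\big(1,\sqrt{2\mathcal L_0}\big),\qquad \Lambda_T=2\operatorname{arsinh}\frac{G\sqrt{\eta T}}{\delta}.$$

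Thus $g_t$ is the empirical $L_2$ norm of the unsmoothed functional gradient.

**Theorem 3.** *Suppose that $\|P(x_i-x_j)\|\ge\delta>0$ for all $i\ne j$. If $\eta\le1/(8n^2G)$ and $\eta T\ge1$, then*

$$\frac1T\sum_{t<T}g_t^2\le\frac{4n^2G\,(2\Lambda_T+G)}{\sqrt{\eta T}} .$$

For binary classification, the same approach gives a much smaller polynomial than Theorem 1, under the weakest possible condition on the head.

**Theorem 4.** *Let $l(\zeta,y)=\log(1+e^{-y\zeta})$ with $y\in\{\pm1\}$. Suppose that $\|x_i+sw-x_j\|\ge\delta>0$ whenever $s\ge0$, $y_i=1$ and $y_j=-1$. If $\eta\le1/(8n^2G)$, then*

$$\frac1T\sum_{t<T}g_t^2\le\frac{4n^2\Lambda_T+2048\,n^6G^2}{\eta T}+\frac{64\,n^2G}{\sqrt{\eta T}} .$$

An iterate with $g_t^2\le1/(16n)$ fits the sample. For bounded $\mathcal L_0$ and $\delta\le1$, this happens within $O(n^3\log(1/\delta)+n^7)/\eta$ iterations.

If no such $\delta>0$ exists, a negative point lies ahead of a positive point on a line parallel to $w$. The layers preserve the order on this line, so the sample is never fitted. This obstruction, and its removal by padding, are familiar from Dupont et al. (2019).

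## 6. Conclusion

Composing smoothed functional gradients reduces the dependence on the class separation from $1/\Delta$ to $\log(1/\Delta)$, which is optimal. Our results concern the training risk and make no claim about generalization. The exponents of $n$ are large, and their optimal values remain open.

# Appendix

## A. Auxiliary Lemmas

We write $k\succeq k'$ if $k-k'$ is positive semidefinite. The first lemma is classical (Schur's product theorem; Schoenberg, 1938).

**Lemma A.** *Sums, products and pointwise limits of positive semidefinite kernels are positive semidefinite. So are Gaussian kernels and the kernel $\|x\|+\|x'\|-\|x-x'\|$.*

**Lemma B.** *For $0<h\le1$, we have $e^{-\|z-z'\|}\succeq h\,e^{-\|z-z'\|/h}$. Moreover, any finite set has a random partition in which $z$ and $z'$ share a cell with probability $e^{-\|z-z'\|/h}$.*

*Proof.* In the subordination formula

$$h\,e^{-\|z-z'\|/h}=\frac1{2\sqrt\pi}\int_0^\infty s^{-3/2}e^{-1/(4h^2s)}\,e^{-s\|z-z'\|^2}\,ds,$$

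the weight of each Gaussian increases with $h$. This proves the first claim.

For the second, cut space by a stationary isotropic Poisson process of hyperplanes. Normalize it so that the expected number of hyperplanes separating $z$ from $z'$ is $\|z-z'\|/h$. ∎

## B. Proofs

### B.1. Proofs of Section 3

*Proof of Proposition 1.* Write $\mathcal E=\sum_{i,j}k(z_i,z_j)q_i^\top q_j$.

(i) Take the random partition of Lemma B with $h=\theta/(2\log n)\le1$. Then $\mathbb E\sum_C\|q(C)\|^2\le\mathcal E/h$. The probability that some pair at distance greater than $\theta$ shares a cell is at most $\binom n2n^{-2}<1/2$. Conditioning on the complement gives a $\theta$-partition with $\sum_C\|q(C)\|^2\le2\mathcal E/h$.

(ii) Let $Q_h(s)$ be the sum of the $q_i$ with $\omega^\top z_i\in(s,s+h]$, so that $\mathcal E=\int\|Q_1\|^2$. Take $h=\beta\theta$.

For each $s$, the sequence $(Q_h(s+m))_{m\in\mathbb Z}$ has at most $n$ nonzero terms, and each of them is within $n$ places of a zero term. By Cauchy–Schwarz, its sum of squares is at most $n^2$ times that of its differences. Furthermore,

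$$Q_h(s+1)-Q_h(s)=Q_1(s+h)-Q_1(s).$$

Integrating over $s\in[0,1)$ therefore gives $\int\|Q_h\|^2\le4n^2\mathcal E$. Hence some shift $s\in[0,h)$ satisfies

$$h\sum_m\|Q_h(s+mh)\|^2\le4n^2\mathcal E .$$

The cells of the corresponding partition have diameter at most $h/\beta=\theta$. ∎

*Proof of Proposition 2.* Translate so that $z_i=0$. For nonzero $x,x'$, put

$$S=\|x\|+\|x'\|,\qquad B=S-\|x-x'\|,\qquad \tilde k(x,x')=e^{-\|x-x'\|}-e^{-S}=e^{-S}(e^B-1).$$

Expanding $(S-B)^2=\|x-x'\|^2$ gives $SB=\|x\|\|x'\|+x^\top x'+B^2/2$. By Lemma A,

$$S\tilde k=e^{-S}\Big(\|x\|\|x'\|+x^\top x'+\frac{B^2}2\Big)\sum_{m\ge0}\frac{B^m}{(m+1)!}\ \succeq\ e^{-S}\|x\|\|x'\| .$$

Dividing by $\|x\|\|x'\|$, we obtain

$$\Big(\frac1{\|x\|}+\frac1{\|x'\|}\Big)\tilde k(x,x')\succeq e^{-\|x\|}e^{-\|x'\|}.$$

For $j\ne i$, we have $u(z_j)-e^{-\|z_j\|}u(0)=\sum_{m\ne i}\alpha_m\tilde k(z_j,z_m)$. Symmetrizing in $j$ and $m$ yields

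$$\sum_{j\ne i}\alpha_j\frac{u(z_j)-e^{-\|z_j\|}u(0)}{\|z_j\|}\ge\frac12\Big(\sum_{j\ne i}\alpha_je^{-\|z_j\|}\Big)^2=\frac{(u(0)-\alpha_i)^2}{2}\ge\frac{\alpha_i^2}2-|\alpha_i||u(0)| .$$

Replacing $e^{-\|z_j\|}u(0)$ by $u(0)$ changes the left side by at most $|u(0)|\sum_{j\ne i}|\alpha_j|$. ∎

### B.2. Empirical risk minimization

In this subsection the hypotheses of Theorem 1 are in force, and

$$\xi=\frac{\mu}{2n^4}\le\frac1{8n^2},\qquad a_*=\frac{n\xi^2}4,\qquad \Lambda=\log\frac e\delta .$$

For a cell $C$, let $\bar y_C=|C|^{-1}\sum_{i\in C}e_{y_i}$ be its vector of label frequencies. Call a time $t$ *$\theta$-calibrated* if some $\theta$-partition for $(z_i^t)$ satisfies $\|p_i^t-\bar y_C\|\le\theta$ for every cell $C$ and every $i\in C$.

**Proposition A.** *If $a_t\le a_*$, then $t$ is $\xi/2$-calibrated.*

*Proof.* Apply Definition 1 with $q_i=wr_i^t$ and $\theta=\xi/2$. Every cell of the resulting partition satisfies

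$$\|r^t(C)\|^2\le\frac{n^2a_*^2}{\mu\theta}=\frac{\theta^2}4 .$$

Thus the mean of the $p_j^t$ over $C$ is within $\theta/2$ of $\bar y_C$. By (1), each $p_i^t$ with $i\in C$ is within $\theta/2$ of that mean. ∎

The next proposition shows that the method cannot stay calibrated for long unless it has separated the labels.

**Proposition B.** *Suppose that every $t\in[t',t'']$ is $\xi$-calibrated and that $\eta a_t\le\xi$ for $t'\le t<t''$. If $t''-t'>4\Lambda/(\eta\xi)$, then $\|r_i^{t''}\|\le\xi$ for all $i$.*

*Proof.* **Step 1: rounding.** Choose a calibrating partition at each time, and let $\pi_i^t$ be the frequency vector of the cell containing $i$. Distinct frequency vectors are at distance at least $1/n^2\ge8\xi$, because their denominators are at most $n$. By (1) and (3), $\|\pi_i^{t+1}-\pi_i^t\|\le5\xi/2$. Hence $\pi_i^t=\pi_i$ does not depend on $t$. In the same way,

$$\|z_i^t-z_j^t\|\le\xi\quad\Longrightarrow\quad\pi_i=\pi_j .\tag{4}$$

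Put $\rho_i=e_{y_i}-\pi_i$, so that $\|r_i^t-\rho_i\|\le\xi$. It suffices to show that all $\rho_i$ vanish. Suppose they do not. On each calibrating cell the mean of $\|\rho_i\|^2$ is $1-\|\bar y_C\|^2$, so $\sum_i\|\rho_i\|\le n$.

**Step 2: the scale of the plateau.** Let $b_t$ be the least $\theta$ for which some $\theta$-partition at time $t$ has $\rho(C)=0$ in every cell. The calibrating partition shows that $b_t\le\xi$.

In an optimal partition, consider a cell containing an index with $\rho_i\ne0$. By (4), $\pi$ is constant on this cell. Since $\rho(C)=0$, the cell must contain two different labels. The vectors $Pz_i^t$ are constant in time, so

$$\delta\le b_t\le\xi .$$

Let $\psi:\mathbb R^d\to\mathbb R^d$ be Lipschitz. Subtracting its value at one point of each optimal cell gives

$$\Big|\frac1n\sum_i(w\rho_i)^\top\psi(z_i^t)\Big|\le\mathrm{Lip}(\psi)\,b_t .\tag{5}$$

If $0<\theta<b_t$, every $\theta$-partition has a cell with $\rho(C)\ne0$. By (4), $\pi$ is constant on that cell, so the coordinates of $\rho(C)$ are multiples of $1/m$ for some $m\le n$. Hence $\|\rho(C)\|\ge1/n$. Applying Definition 1 with $q_i=w\rho_i$ and letting $\theta\uparrow b_t$, we get

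$$\frac1{n^2}\sum_{i,j}k_t(z_i^t,z_j^t)(w\rho_i)^\top w\rho_j\ge\frac{\mu b_t}{n^4}=2\xi b_t .\tag{6}$$

**Step 3: geometric growth.** Define $E_t=\frac1n\sum_i(w\rho_i)^\top z_i^t$. By (5), $|E_t|\le b_t\le1$.

Split $v_t$ according to $r_j^t=\rho_j+(r_j^t-\rho_j)$. The second part is $\xi$-Lipschitz. Applying (6) to the first part and (5) to the second gives

$$E_{t+1}-E_t\ge2\eta\xi b_t-\eta\xi b_t\ge\eta\xi\max(|E_t|,\delta).$$

Let $H(E)=\int_0^E ds/\max(|s|,\delta)$. Since $\eta\xi\le1$, the last display implies $H(E_{t+1})-H(E_t)\ge\eta\xi/2$. But $|H|\le\Lambda$ on $[-1,1]$. Therefore $t''-t'\le4\Lambda/(\eta\xi)$, a contradiction. ∎

*Proof of Theorem 1.* Call $t$ *quiet* if $a_t\le a_*$. By (3), at most $N=2\mathcal L_0/(\eta a_*^2)$ times are not quiet. Put

$$\tau=\Big\lfloor\frac{4\Lambda}{\eta\xi}\Big\rfloor+1\le\frac{5\Lambda}{\eta\xi},\qquad J=\frac{8\mathcal L_0}{\xi a_*}=\frac{32\mathcal L_0}{n\xi^3}.$$

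Let $t_0=0$, and let $t_{m+1}$ be the first quiet time at or after $t_m+\tau$. Among the first $\lfloor J\rfloor+1$ intervals $[t_m,t_{m+1}]$, there is one, say $[t',t'']$, over which the risk falls by less than $\xi a_*/8$. Its endpoint satisfies

$$t''\le(J+1)\tau+N\le\frac{200(1+\mathcal L_0)\Lambda}{\eta n\xi^4}=T_1 .$$

By (3), the non-quiet times in $[t',t'')$ satisfy

$$\sum\eta a_t\le\frac1{a_*}\sum\eta a_t^2\le\frac\xi4 .$$

Thus each point moves by at most $\xi/4$ between any $t\in[t',t'']$ and the first quiet time at or after $t$. By Proposition A and (1), every such $t$ is $\xi$-calibrated. Also, $\eta a_t\le\max(\xi/4,a_*)\le\xi$ on $[t',t'')$. Proposition B now gives $\|r_i^{t''}\|\le\xi$ for all $i$, so $n\mathcal L_{t''}\le2n\xi\le1/8$.

The risk is nonincreasing. Hence for $t\ge t''$ each individual loss $l_i^t$ is at most $1/8$, and $f_t$ fits the sample. By (2), each cell of a 1-partition then carries a single label, so

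$$\|r^t(C)\|\ge\sum_{i\in C}\big(1-p_i^t(y_i)\big)\ge\frac12\sum_{i\in C}l_i^t .$$

Definition 1 with $\theta=1$ gives $n^2a_t^2\ge\frac\mu4\sum_i(l_i^t)^2\ge\frac{\mu n}4\mathcal L_t^2$. By (3),

$$\frac1{\mathcal L_{t+1}}\ge\frac1{\mathcal L_t}+\frac{\eta\mu}{8n}.$$

Summing from $t''$ to $T-1$ finishes the proof. ∎

### B.3. Lower bounds

*Proof of Theorem 2.* Since $\|wr_j^t\|\le\sqrt2$, the increment in either method is a $\sqrt2\eta$-Lipschitz function of its argument. Take two points with different labels at distance $\Delta$. After $T$ steps, their features are at distance at most $(1+\sqrt2\eta)^T\Delta$ in Algorithm 1, and at most $(1+\sqrt2\eta T)\Delta$ in the additive method. Comparing with (2) gives both bounds. ∎

*Proof of Proposition 3.* Write $\varrho_t=\|z_1^t-z_2^t\|$.

(i) We have $v_t=A\iota_t$ with $\|A\|_F=a_t\le\sqrt2$, so $\varrho_{t+1}\le(1+\eta Ma_t)\varrho_t$. Let $T$ be the first time with $\varrho_T>2\Delta$. By (2), no earlier iterate fits, and there is nothing to prove if $T$ does not exist. Note that $\varrho_T\le5M\Delta$.

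Convexity of the loss at $f=0$ gives $\mathcal L_T\ge\mathcal L_0-\varrho_T/2$. By (3), $\eta\sum_{t<T}a_t^2\le5M\Delta$. Therefore

$$\log2\le M\eta\sum_{t<T}a_t\le M\sqrt{5M\Delta\,\eta T},$$

which proves the claim.

(ii) If $z_2^t=-z_1^t$, then $r_2^t=-r_1^t$ for any head, and the update preserves this symmetry. Optimality of the head gives $\lambda w=z_1^t(r_1^t)^\top$. Hence $\|w\|$ and $\|wr_1^t\|$ are both at most $\varrho_t/\lambda$. Since

$$z_1^{t+1}=z_1^t+\frac\eta2(1-e^{-\varrho_t})\,wr_1^t,$$

we have $\varrho_{t+1}\le\varrho_t+\eta\varrho_t^2/\lambda$. By induction, $\varrho_t\le2\Delta$ for $t\le\lambda/(4\eta\Delta)$. At these times the two predictions differ by at most $4\Delta^2/\lambda\le1$, whereas fitting requires a difference of at least $\sqrt2$. ∎

### B.4. General losses

Write $v_t=wu_t$, where $u_t(z)=\frac1n\sum_jr_j^te^{-\|z-z_j^t\|}$. Then $|u_t|\le a_t$, and $u_t$ is $g_t$-Lipschitz. Smoothness and nonnegativity of the loss give $g_t^2\le2\mathcal L_t\le G^2$. By (3),

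$$\eta\sum_{t<T}a_t^2\le G^2,\qquad \eta\sum_{t<T}a_t\le R:=G\sqrt{\eta T}.\tag{7}$$

Put $s_i^t=f_t(x_i)$ and $\ell_{ij}=\|P(x_i-x_j)\|$. For $i\ne j$, define

$$D_{ij}^t=\frac{u_t(z_i^t)-u_t(z_j^t)}{\|z_i^t-z_j^t\|},\qquad \Gamma_{ij}^t=\int_{s_i^0-s_j^0}^{s_i^t-s_j^t}\frac{ds}{\sqrt{s^2+\ell_{ij}^2}} .$$

In step $t$, the upper limit moves by $\eta D_{ij}^t\|z_i^t-z_j^t\|$, and $\eta|D_{ij}^t|\le\eta g_t\le1/2$. Along this move, the denominator of the integrand stays between $(1\pm\eta|D_{ij}^t|)\|z_i^t-z_j^t\|$. Consequently the points remain distinct, $\Gamma_{ij}^t$ is finite even when $\ell_{ij}=0$, and

$$\big|\Gamma_{ij}^{t+1}-\Gamma_{ij}^t-\eta D_{ij}^t\big|\le2\eta^2g_t^2 .\tag{8}$$

For $t\le T$, the interval of integration has length at most $2R$. The integral of $(s^2+\delta^2)^{-1/2}$ over any interval of that length is at most $\Lambda_T$.

*Proof of Theorem 3.* Here $|\Gamma_{ij}^t|\le\Lambda_T$ for all $t\le T$. Proposition 2 with $\alpha=r^t/n$, together with (8), gives

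$$\frac{\eta(r_i^t)^2}{2n^2}\le\frac1n\sum_{j\ne i}r_j^t\big(\Gamma_{ji}^{t+1}-\Gamma_{ji}^t\big)+2\eta^2Gg_t^2+\eta Ga_t .$$

Sum over $t<T$. We have $\Gamma_{ji}^0=0$ and $|r_j^{t+1}-r_j^t|\le\eta a_t$. Summation by parts therefore bounds the total of the first term on the right by $\Lambda_T(G+R)$. Averaging over $i$, and using $2\eta G\le1/(4n^2)$ and $G\le R$, we obtain

$$\frac\eta{4n^2}\sum_{t<T}g_t^2\le\Lambda_T(G+R)+GR\le R(2\Lambda_T+G).\qquad∎$$

*Proof of Theorem 4.* We sum $\Gamma_{ij}^t$ over pairs with opposite labels, in the manner of the interaction potential of Glimm (1965). Let $I_\pm$ be the two classes and let $\chi(s)=1/(1+e^{-s})$. Dropping the index $t$, we claim that

$$\Sigma:=\sum_{i\in I_+,\,j\in I_-}D_{ij}\ \ge\ \frac{g^2}8-4n^2a-128n^6a^2 .\tag{9}$$

Since $|D_{ij}|\le g\le1$, we have $\Sigma\ge-n^2/4$. This proves (9) when $a>1/(16n^2)$. Assume now that $a\le1/(16n^2)$.

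For $j\in I_-$, Proposition 2 gives

$$\frac{r_j^2}{2n}-na\le\sum_{i\in I_+}\chi(-s_i)D_{ij}-\sum_{k\in I_-\setminus\{j\}}\chi(s_k)D_{kj}.$$

Multiply by $m_j=1/\chi(-s_j)$ and sum over $j\in I_-$. We bound the resulting terms using $|D_{ij}||s_i-s_j|\le2a$.

For pairs with opposite labels, $|m_j\chi(-s_i)-1|\le m_j|s_i-s_j|/4$. Their contribution thus differs from $\Sigma$ by at most $\frac12na\sum_jm_j$.

For pairs within $I_-$, we use $D_{kj}=-D_{jk}$ and

$$|m_j\chi(s_k)-m_k\chi(s_j)|=m_jm_k|\chi'(s_k)-\chi'(s_j)|\le(m_j+m_k)|s_k-s_j|.$$

The last inequality follows from $|\chi''(s)|\le\chi(-s)$. These pairs contribute at most $2na\sum_jm_j$ in absolute value.

Finally, $m_j=1/(1-|r_j|)$ satisfies $1\le m_j\le2+m_jr_j^2$, and $4na\le1/(4n)$. Hence

$$\Sigma\ge\sum_{j\in I_-}m_j\Big(\frac{r_j^2}{2n}-4na\Big)\ge\sum_{j\in I_-}\Big(\frac{r_j^2}{4n}-8na\Big).$$

Reversing the signs of $w$ and of all labels leaves $\Sigma$ unchanged and gives the same bound with $I_+$ in place of $I_-$. The average of the two bounds implies (9).

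Next, $\Gamma_{ij}^T\le\Lambda_T$ for $i\in I_+$ and $j\in I_-$. Indeed, if $s_i^0\le s_j^0$, the hypothesis gives $\ell_{ij}\ge\delta$. Otherwise the integrand at $s_i^0-s_j^0+s$ is at most $(s^2+\delta^2)^{-1/2}$ for $s\ge0$, and a net move in the opposite direction makes $\Gamma_{ij}^T$ negative.

Sum (8) over these pairs, of which there are at most $n^2/4$, and over $t<T$. By (7), (9) and $\eta\le1/(8n^2)$,

$$\frac\eta{16}\sum_{t<T}g_t^2\le\frac{n^2}4\Lambda_T+4n^2R+128n^6G^2 .$$

Dividing by $\eta T/16$ completes the proof. ∎
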